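# The Worst-Case Efficiency of Constrained Maximum Likelihood: Sharp Bounds for Exponential Epi-Splines on Well-Sampled Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential epi-spline estimators fuse observations with soft information by maximizing the likelihood over a constraint set. We determine how much this method can lose, uniformly over *all* constraint sets: convex or not, smooth or not, correct or not. The loss is the excess Kullback-Leibler divergence. The benchmark is the minimax loss, over a small neighborhood of the true density, among estimators that obey the same constraints. We assume that the true density is bounded and bounded away from zero and that the mesh is well sampled. For $N$ equal segments, a fixed order and a fixed density, this means that the sample is large compared with $N\log N$.

Let $\varphi$ be the golden ratio. Outside an event of exponentially small probability, and up to a factor tending to one, the expected loss of maximum likelihood is at most $1/(\sqrt\varphi-1)\approx3.68$ times the benchmark. It meets the benchmark with $\varphi^5\approx11.09$ times as many observations. Both constants are sharp, even for convex and correct soft information. The proof rests on a central limit theorem for convex functions with an exponentially small error term.

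## 1 Introduction

The classical argument for maximum likelihood is efficiency: in a regular model, no other method needs appreciably fewer observations. Royset and Wets [18] proposed maximum likelihood as a general means of combining a sample with *soft information*, such as shape restrictions, moment bounds and proximity to a reference density. They model the negative log-density as a piecewise polynomial, or *epi-spline*, and impose the information as constraints. They prove consistency, asymptotic normality when the constraints are inactive, and an error bound for convex constraints; see also [19] and, for unconstrained log-splines, [2].

Their stated aim, however, is a best estimate given all the available information, and their constraint sets need not be regular in any sense. We address the question this leaves open: for arbitrary soft information, how far from best can the constrained maximum likelihood estimator be?

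Asymptotic distributions of constrained estimators are available under conditions on the local geometry of the constraints [7, 10]. Optimality in the sense of Hájek and Le Cam [21] has been extended to smooth constraints [6] and to problems with an active manifold [5]. For linear stochastic optimization, Yang and Yuan [22] relate the local minimax regret to the geometry of the feasible set. They show in particular that sample average approximation attains the exact asymptotic constant where the support function is twice continuously differentiable. These optimality theorems keep the dimension and the constraints fixed and require regularity at the solution.

Without regularity, the picture is less favorable. If the constraints are *known* to be correct, likelihood and least-squares methods can miss the minimax rate [3, 4]. For convex constraints, least squares is still admissible up to a large constant [4, 14]. Allowing the model to be wrong can change the minimax rate itself [16]. For linear objectives with Gaussian noise, Gaussian widths give lower bounds for maximum likelihood [13] and minimax lower bounds [15], up to constants.

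Soft information is by nature open to doubt. We therefore use the local minimax benchmark, in which a competitor must perform well at all densities near the true one, whether or not they satisfy the constraints. The competitor must obey the constraints, but it may be tailored to them and to the neighborhood.

On a well-sampled mesh, and outside a rare event, we find the exact limiting worst-case ratio between the loss of maximum likelihood with $\nu$ observations and that of the best competitor with $n\le\nu$. It is an explicit function of $\nu/n$. In particular, the worst-case relative efficiency is

$$\varphi^{-5}=\frac{5\sqrt5-11}{2}=0.0901\ldots,\qquad \varphi:=\frac{1+\sqrt5}{2}.$$

This is a universal bound of the same kind as the Hodges-Lehmann bound $0.864$ for the Wilcoxon test [12], with the worst case now taken over constraint sets.

The main difficulty is that the number of parameters may be nearly proportional to the sample size, while the optimal value is a convex function with no smoothness. We compare sample means with Gaussian vectors through a martingale embedding, as in [9]. The embedding uses Walsh's Brownian motion [1], and we complete it to a Gaussian by Maurey's device, described in [8]. To bound the competitors, we apply the integration by parts behind the van Trees inequality [11] to general convex functions.

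Section 2 defines the estimator and the benchmark. Section 3 proves the efficiency bound and Section 4 discusses its scope. Section 5 gives the examples that establish sharpness.

## 2 Exponential Epi-Spline Estimator and Regret

Fix a mesh $m_0<\dots<m_N$ and an order $p\ge0$. As in [18], e-spl$^p(m)$ consists of the functions that are polynomials of degree at most $p$ on each segment $I_k=(m_{k-1},m_k)$. Values at mesh points are almost surely irrelevant and we ignore them.

The observations $X^1,X^2,\dots$ are independent with density $h^0$ on $[m_0,m_N]$. We assume that $h^0$ is bounded and bounded away from zero. It need not be an exponential epi-spline. We write $E_h$ for expectation under a density $h$, $|\cdot|$ for the Euclidean norm, and $G,G'$ for independent standard normal vectors.

### 2.1 Estimator and Benchmark

Soft information is an arbitrary nonempty, nonrandom set

$$S\subset\Big\{s\in\text{e-spl}^p(m)\ \Big|\ \int e^{-s(x)}dx=1\Big\}.$$

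The *exponential epi-spline estimator* is $e^{-s^\nu}$, where

$$s^\nu\in\operatorname*{argmin}_{s\in S}\ \frac1\nu\sum_{i=1}^\nu s(X^i).\tag{1}$$

**Definition 1** (regret and benchmark). *The* regret *of $s\in S$ at a bounded density $h$ is*

$$\rho(s,h):=d_{KL}(h\|e^{-s})-\inf_{s'\in S}d_{KL}(h\|e^{-s'})=E_hs-\inf_{s'\in S}E_hs'.$$

*For $\delta\in(0,1/2]$, the* local minimax regret *is*

$$R_n:=\inf_{\hat s}\ \sup_{h:\,|h/h^0-1|\le\delta}E_h\,\rho\big(\hat s(X^1,\dots,X^n),h\big).$$

*Here $h$ ranges over densities and $\hat s$ over all, possibly randomized, estimators with values in $S$.*

If the soft information is correct, that is, $-\log h^0\in S$, then $\rho(s,h^0)=d_{KL}(h^0\|e^{-s})$. In all cases $R_n$ is finite, as a constant estimator shows.

The mesh, the order and the true density enter our bounds through one number.

**Definition 2** (resolution). *The* resolution *of the mesh is*

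$$L:=\frac{(p+1)^2}{\min_k\,(m_k-m_{k-1})\inf_{I_k}h^0}.$$

For equal segments and fixed $p$ and $h^0$, $L$ is of order $N$. In general $L\ge N(p+1)^2$.

Let $D=N(p+1)-1$, which we take to be positive. Let $\xi=(\xi_1,\dots,\xi_D)$ be an orthonormal basis, in $L^2(h^0)$, of the epi-splines with mean zero. For $z\in\mathbb R^D$, set

$$|z|_\infty:=\sup_x|\langle z,\xi(x)\rangle|,\qquad Q(\delta):=\{z\mid |z|_\infty\le\delta\}.$$

**Proposition 1** *We have $|\xi(x)|^2\le L$, and hence $D\le L$ and $|z|\le|z|_\infty\le\sqrt L\,|z|$. Moreover, there are points $x_1,\dots,x_J$, with $J\le2L$, such that*

$$|z|_\infty\le2\max_j|\langle z,\xi(x_j)\rangle|\quad\text{for all }z.$$

Proof: Expansion in Legendre polynomials shows that every epi-spline $f$ satisfies

$$\sup_{I_k}f^2\le\frac{(p+1)^2}{m_k-m_{k-1}}\int_{I_k}f^2\le L\,E_{h^0}f^2 .$$

Taking $f=\langle z,\xi\rangle$ gives the first claim. For the second, split each segment into $\max\{1,2p^2\}$ equal parts and take their midpoints. By Markov's inequality for derivatives of polynomials, $f$ differs from its value at the nearest midpoint of the segment by at most $\frac12\sup|f|$. □

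We call the mesh *well sampled* if

$$0<\delta\le2^{-16}\quad\text{and}\quad n\ge C_0\,\delta^{-2}L\log(L/\delta),\tag{2}$$

where $C_0$ is a sufficiently large absolute constant. Thus $\delta$ may be of order $\sqrt{L\log(n)/n}$. Up to the logarithm, this is the relative sampling error within one segment.

### 2.2 Convex Reformulation

Every epi-spline can be written as $s=E_{h^0}s+\langle v_s,\xi\rangle$ with $v_s\in\mathbb R^D$. For $z\in Q(\delta)$, the density

$$h_z:=(1+\langle z,\xi\rangle)h^0$$

belongs to the neighborhood in Definition 1. We have

$$E_{h_z}s=E_{h^0}s+\langle v_s,z\rangle,\qquad \frac1\nu\sum_{i=1}^\nu s(X^i)=E_{h^0}s+\langle v_s,Z^\nu\rangle,\qquad Z^\nu:=\frac1\nu\sum_{i=1}^\nu\xi(X^i).$$

The function $f(z)=\sup_{s\in S}\{-E_{h^0}s-\langle v_s,z\rangle\}$ is convex and finite on $Q(\delta)$. Choose a subgradient $v$ of $f$ at $0$ and define

$$\ell_s(z):=-E_{h^0}s-\langle v_s+v,z\rangle-f(0),\qquad F:=\sup_{s\in S}\ell_s .$$

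Then $F$ is convex, $F\ge0=F(0)$, and

$$\rho(s,h_z)=F(z)-\ell_s(z)\ \text{ for }z\in Q(\delta),\qquad \ell_{s^\nu}(Z^\nu)=F(Z^\nu).\tag{3}$$

We assume nothing about the growth of $F$. The next result shows that the benchmark itself controls it.

**Proposition 2** *Let $\kappa:=72\,n\sqrt L\,R_n/\delta$. There is a convex, $\kappa$-Lipschitz function $\bar F\ge0$ on $\mathbb R^D$ that equals $F$ on $Q(\delta/2)$.*

Proof: Suppose that $y\pm w\in Q(\delta)$ and $|w|\le1/(4\sqrt n)$. Bounding the Kullback-Leibler divergence by the chi-square divergence gives $d_{KL}(h_{y+w}\|h_{y-w})\le8|w|^2$. By Pinsker's inequality, the two laws of $n$ observations are within $1/2$ in total variation. By (3), every $s\in S$ satisfies

$$\rho(s,h_{y+w})+\rho(s,h_{y-w})\ge F(y+w)+F(y-w)-2F(y)=:\Delta(y).$$

We substitute any estimator for $s$ and integrate against the minimum of the two joint densities. This yields $\Delta(y)\le4R_n$.

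For $z\in Q(\delta)$, take $k=\lceil2\sqrt n\rceil$ and $w=z/k$. Then

$$F(z)\le F(z)+F(-z)=\sum_{|j|<k}(k-|j|)\,\Delta(jw)\le4k^2R_n\le36\,nR_n .$$

The Euclidean ball of radius $\delta/(2\sqrt L)$ around a point of $Q(\delta/2)$ lies in $Q(\delta)$. Hence the subgradients of $F$ at such a point have norm at most $\kappa$. The Pasch-Hausdorff envelope [17]

$$\bar F(z)=\inf_y\{F(y)+\kappa|z-y|\}$$

therefore has the stated properties. □

## 3 Normal Approximation and Efficiency Bounds

We compare both the estimator (1) and its competitors with the function

$$U(\tau):=E\bar F(\tau G),\qquad\tau\ge0,$$

which is convex and nondecreasing. The regret of (1) is bounded above by a slope of $U$. The benchmark is bounded below by an increment of $U$ farther to the right. Convexity connects the two bounds.

Since $\kappa$ is much larger than $R_n$, we need a normal approximation with a very small error. A slight change in the scale of the Gaussian makes the error exponentially small.

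**Theorem 1** (normal approximation for convex functions). *Let $\zeta,\zeta^1,\dots,\zeta^n$ be independent, identically distributed, centered vectors in $\mathbb R^D$ with $|\zeta|^2\le4L$ and covariance $\Sigma\preceq(1+\delta)I$, where $0<\delta\le1/2$. Set*

$$W=n^{-1/2}\sum_{i=1}^n\zeta^i,\qquad\epsilon_n=5D\,e^{-n\delta^2/(128L)} .$$

*For every convex, $1$-Lipschitz $\psi:\mathbb R^D\to\mathbb R$, the following hold.*

*(i) $E\psi(W)\le E\psi\big((1+\delta)G\big)+\epsilon_n$.*

*(ii) If $\Sigma=I$, then $E\psi(W)\ge E\psi\big((1-\sqrt\delta)^2G\big)-\epsilon_n$.*

Proof: *Embedding.* Let $B$ be a real Brownian motion started at $0$. Attach to each of its excursions an independent copy of $\zeta$, independently of $B$. Let $\zeta(t)$ be the label of the excursion in progress at time $t$, with $\zeta(t)=0$ if $B_t=0$. The process $Y_t=|B_t|\,\zeta(t)$ is continuous. Let $(\mathcal F_t)$ be the filtration generated by $(B_t,\zeta(t))$.

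Fix $u<t$. Let $d$ be the first zero of $B$ in $[u,t]$, or $d=t$ if there is none. Given $\mathcal F_u$ and the whole path $B$, the mean of $Y_t$ is $|B_d|\,\zeta(u)$. Under the same conditioning, the increment of $YY^\top-\int\zeta\zeta^\top$ over $[u,t]$ has mean

$$\big(B_d^2-B_u^2-(d-u)\big)\,\zeta(u)\zeta(u)^\top+\big(B_t^2-B_d^2-(t-d)\big)\,\Sigma .$$

Optional stopping now shows that $Y$ is a martingale with quadratic variation $\int_0^t\zeta(u)\zeta(u)^\top du$.

Stop $Y$ at the exit time $T$ of $B$ from $(-1,1)$. Then $Y_T$ has the law of $\zeta$. The total quadratic variation $K$ satisfies $0\preceq K\preceq4LT\,I$ and $E[K\mid B]=T\Sigma$. We have $ET=1$, and $ET^k\le k!$ because the expected exit time is at most $1$ from every starting point. Consequently,

$$EK=\Sigma,\qquad EK^k\preceq k!\,(4L)^{k-1}\Sigma .$$

Summing the exponential series gives

$$Ee^{\gamma K}\preceq I+(\gamma+8L\gamma^2)\Sigma\qquad\text{for }|\gamma|\le1/(8L).\tag{4}$$

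*Concentration.* Let $M$ be $n^{-1/2}$ times the sum of $n$ independent stopped copies of $Y$. We may take $W=M_\infty$. The total quadratic variation is $[M]_\infty=n^{-1}\sum_iK_i$.

The matrix Chernoff bound [20] states that independent symmetric $D\times D$ matrices with $Ee^{\gamma K_i}\preceq e^{\theta}I$ satisfy

$$\Pr\Big\{\lambda_{\max}\Big(\gamma\sum_iK_i\Big)\ge x\Big\}\le De^{n\theta-x}.$$

We apply it with (4) and $\gamma=\pm\delta/(32L)$. There is then an event $\Omega$, of probability at least $1-2De^{-n\delta^2/(64L)}$, on which $[M]_\infty\preceq(1+2\delta)I$. If $\Sigma=I$, we may also require that $[M]_\infty\succeq(1-\delta)I$ on $\Omega$.

*Completion.* Put $a=1+\delta$. Let $\sigma\le\infty$ be the first time at which the largest eigenvalue of $[M]$ reaches $a^2$. With $G'$ independent of everything else, define

$$\tilde G=M_\sigma+\big(a^2I-[M]_\sigma\big)^{1/2}G'.$$

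The process $\exp\{i\langle w,M_t\rangle+\frac12\langle w,[M]_tw\rangle\}$, stopped at $\sigma$, is a bounded martingale. Hence $Ee^{i\langle w,\tilde G\rangle}=e^{-a^2|w|^2/2}$, and $\tilde G$ has the law of $aG$. On $\Omega$ we have $\sigma=\infty$ and $M_\sigma=W$.

Let $W^\circ$ equal $W$ on $\Omega$ and $\tilde G$ elsewhere. By the Cauchy-Schwarz inequality,

$$E|W-W^\circ|\le2a\sqrt{D\Pr(\Omega^c)}\le\epsilon_n .$$

Moreover, $\tilde G=W^\circ+HG'$, where $H=(a^2I-[M]_\infty)^{1/2}$ on $\Omega$ and $H=0$ elsewhere. Jensen's inequality, conditionally on $M$, gives $E\psi(W^\circ)\le E\psi(aG)$. This proves (i).

If $\Sigma=I$, then $H\preceq2\sqrt\delta\,I$. Put $\lambda=2\sqrt\delta/a<1$ and $a'=(1-\lambda)a=(1-\sqrt\delta)^2$. Convexity gives

$$E\psi(a'G)=E\psi\big((1-\lambda)\tilde G\big)\le(1-\lambda)\,E\psi(W^\circ)+\lambda\,E\psi\Big(\frac{1-\lambda}{\lambda}HG'\Big).$$

Given $M$, the last argument is a centered Gaussian vector with covariance at most $a'^2I$. The last expectation is therefore at most $E\psi(a'G)$. Rearranging gives $E\psi(a'G)\le E\psi(W^\circ)$, which proves (ii). □

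All error terms below are multiples of

$$\beta:=5\kappa L\,n^{-1/2}e^{-n\delta^2/(128L)} .$$

With $w=n\delta^2/L$, we have $\beta=360L^2\delta^{-2}\sqrt w\,e^{-w/128}R_n$. Thus (2), with $C_0$ large, implies

$$\beta\le\delta R_n/4.\tag{5}$$

We next bound the regret of every competitor from below.

**Proposition 3** *Suppose that (2) holds and $0<\tau^2\le2/n$. With $\tau'=\tau^2/\sqrt{\tau^2+1/n}$,*

$$U(\tau)-U\big((1+\delta)\tau'\big)\le(1+\delta)R_n .$$

Proof: Draw $z=\tau G$ and let $y=\Pi(z)$ be its Euclidean projection on $Q(\delta/2)$. Given $z$, draw $X=(X^1,\dots,X^n)$ from $h_y$. Put $\bar y=E[y\mid X]$ and $\bar z=E[z\mid X]$.

Each $\ell_s$ is affine and at most $F$. By (3), the conditional expected regret of any estimator given $X$ is therefore at least $E[F(y)\mid X]-F(\bar y)$. Since $y$ and $\bar y$ lie in $Q(\delta/2)$,

$$R_n\ge E\bar F(y)-E\bar F(\bar y)\ge U(\tau)-E\bar F(\bar z)-2\kappa\,E|z-y|.\tag{6}$$

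Proposition 1 and the Gaussian tail bound give $\Pr\{z\ne y\}\le4Le^{-n\delta^2/(64L)}$. Since $|z-y|\le|z|$, the Cauchy-Schwarz inequality gives $2\kappa E|z-y|\le2\beta$.

The likelihood $\prod_i(1+\langle\Pi(z),\xi(X^i)\rangle)$ is bounded and Lipschitz in $z$. Gaussian integration by parts therefore gives $\bar z=\tau^2\sqrt n\,E[W\mid X]$, where

$$W=n^{-1/2}\sum_{i=1}^n\zeta^i,\qquad \zeta^i=\frac{\nabla\Pi(z)^\top\xi(X^i)}{1+\langle y,\xi(X^i)\rangle}.$$

The Jacobian $\nabla\Pi(z)$ exists almost surely and has norm at most one. Given $z$, the $\zeta^i$ are independent and centered, with $|\zeta^i|^2\le4L$. Their covariance is at most $(1-\delta/2)^{-1}I\preceq(1+\delta)I$.

We now have two expressions for $\bar z$, and we mix them. With $\lambda=n\tau^2/(1+n\tau^2)$,

$$\bar z=E\big[\lambda z+(1-\lambda)\tau^2\sqrt n\,W\ \big|\ X\big].$$

We apply Jensen's inequality, and then Theorem 1(i) conditionally on $z$:

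$$E\bar F(\bar z)\le E\bar F\big(\lambda\tau G+(1+\delta)(1-\lambda)\tau^2\sqrt n\,G'\big)+2\beta .$$

Because $\lambda^2\tau^2+(1-\lambda)^2n\tau^4=\tau'^2$, the right-hand side is at most $U((1+\delta)\tau')+2\beta$. The conclusion follows from (5) and (6). □

The best choice of $\tau$ leads to the following function.

**Definition 3** (efficiency function). *For $r>0$, define $\Gamma(r)$ by*

$$\frac1{\Gamma(r)}:=\max_{x\ge0}\big\{(x-1)_+-(x'-1)_+\big\},\qquad x':=\frac{x^2}{\sqrt{x^2+r}} .$$

We can evaluate the maximum. The equation $x'=1$ has the solution $x_1=\big((1+\sqrt{1+4r})/2\big)^{1/2}$. The expression in braces is nondecreasing up to $x_1$ and equals $x-x'$ afterwards. In terms of the increasing variable $y=x'/x$,

$$(x-x')^2=r\,y^2\,\frac{1-y}{1+y}.$$

This increases until $y^2+y=1$, that is, until $y=1/\varphi$, and then decreases. The maximizer is therefore $x=\max\{x_1,\sqrt{r/\varphi}\}$, and

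$$\Gamma(r)=\begin{cases}1/(x_1-1)&\text{if }r\le\varphi^3,\\[2pt] \sqrt{\varphi^5/r}&\text{if }r\ge\varphi^3.\end{cases}$$

In particular, $\Gamma(1)=1/(\sqrt\varphi-1)=3.676\ldots$ and $\Gamma(\varphi^5)=1$. For $r\ge1$, we have $x_1^2\ge\varphi$ and $r=x_1^2(x_1^2-1)$. It follows that, at the maximizer,

$$x'\ge1,\qquad x^2\le\varphi r,\qquad x'\le4(x-x'),\qquad \Gamma(r)=\frac1{x-x'}\ge\frac1{\sqrt r}.\tag{7}$$

We are now ready for the main result.

**Theorem 2** (efficiency bound). *There are absolute constants $C,c>0$ with the following property. Suppose that (2) holds and $\nu\ge n$. The event*

$$A:=\{|Z^\nu|_\infty\le\delta/4\},$$

*which does not depend on $S$, has probability at least $1-e^{-c\nu\delta^2/L}$. For every $S$ and every estimator $s^\nu$ that satisfies (1) on $A$,*

$$E_{h^0}\big[\rho(s^\nu,h^0)\,1_A\big]\le\big(1+C\delta^{1/4}\big)\,\Gamma(\nu/n)\,R_n .$$

Proof: Each variable $\langle\xi(X^i),\xi(x_j)\rangle$ is centered, is bounded by $L$, and has variance at most $L$. Bernstein's inequality and Proposition 1 give $\Pr(A^c)\le4Le^{-\nu\delta^2/(132L)}$. By (2), this implies the stated probability bound.

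Put $\alpha=\delta^{1/4}\le1/16$ and $r=\nu/n$. The function $\ell=\ell_{s^\nu}$ is affine, and $\ell(0)=-\rho(s^\nu,h^0)$. On $A$, (3) and Proposition 2 therefore give

$$\alpha\,\rho(s^\nu,h^0)=\ell\big((1+\alpha)Z^\nu\big)-(1+\alpha)\,\ell(Z^\nu)\le\bar F\big((1+\alpha)Z^\nu\big)-\bar F(Z^\nu).\tag{8}$$

The right-hand side is nonnegative off $A$ as well, because $\bar F$ is convex and minimal at $0$.

Write $u(t)=U(t/\sqrt\nu)$, $t_1=(1-\sqrt\delta)^2$ and $t_2=(1+\alpha)(1+\delta)$. We take expectations in (8) and apply both parts of Theorem 1 to $W=\sqrt\nu\,Z^\nu$. Since $\epsilon_\nu\le\epsilon_n$, the two errors sum to at most $3\beta/\sqrt r$. By (5) and (7),

$$\alpha\,E\big[\rho(s^\nu,h^0)1_A\big]\le u(t_2)-u(t_1)+\delta\,\Gamma(r)R_n.\tag{9}$$

Let $x$ be the maximizer in Definition 3, and put $t_3=(1+2\alpha)x'$. By (7),

$$t_1<t_2\le t_3<x,\qquad t_2-t_1\le\alpha(1+3\alpha),\qquad x-t_3\ge\frac{1-8\alpha}{\Gamma(r)} .$$

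Proposition 3 applies with $\tau=x/\sqrt\nu$, since $\tau^2\le\varphi/n$. Here $\tau'=x'/\sqrt\nu$. As $u$ is nondecreasing, we obtain $u(x)-u(t_3)\le(1+\delta)R_n$. The convexity of $u$ then yields

$$\frac{u(t_2)-u(t_1)}{t_2-t_1}\le\frac{u(x)-u(t_3)}{x-t_3}\le\frac{1+\delta}{1-8\alpha}\,\Gamma(r)R_n .$$

Substituting into (9) gives

$$E\big[\rho(s^\nu,h^0)1_A\big]\le\Big(\frac{(1+3\alpha)(1+\delta)}{1-8\alpha}+\alpha^3\Big)\Gamma(r)R_n ,$$

which proves the theorem. □

Exact minimizers need not exist or be computed. If $s^\nu$ solves (1) only to within $\varepsilon$, then (8) acquires the extra term $(1+\alpha)\varepsilon$. The bound then increases by at most $2\varepsilon\delta^{-1/4}$.

**Corollary 1** *Let the mesh, the order, $h^0$ and $S$ vary with $n$ in any way such that $n/(L\log2L)\to\infty$. Set $\delta=(L\log(2L)/n)^{1/3}$. Then $\delta\to0$, $\Pr(A)\to1$ for $\nu\ge n$, and the following hold.*

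*(i) If $\nu=n$, then $E[\rho(s^\nu,h^0)1_A]\le\big(1/(\sqrt\varphi-1)+o(1)\big)R_n$.*

*(ii) If $\nu\ge rn$ for a fixed $r>\varphi^5$, then $E[\rho(s^\nu,h^0)1_A]\le R_n$ for all large $n$.*

Proof: With $w=n/(L\log2L)$, we have $n\delta^2/L=w^{1/3}\log2L$. This eventually exceeds $C_0\log(L/\delta)$, so Theorem 2 applies. □

The benchmark may be of order $1/n$, of order $n^{-1/2}$, or of some other order determined by the constraints and the mesh. Under the conditions of the corollary, the estimator attains that order on $A$ with no tuning.

## 4 Soft Information

Theorem 2 places no geometric condition on $S$. We indicate what this covers and where the theorem stops.

**Shape constraints.** Continuity, smoothness, monotonicity, log-concavity and pointwise bounds may be combined freely. Any number of them may be active at the solution. No constraint qualification, strict complementarity or uniqueness is needed.

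**Nonconvex information.** Moment equalities, bounds on the Fisher information and bounds on the number of modes are covered with the same constants. So are unions of competing descriptions of the density. The bound concerns global minimizers or near-minimizers of (1), and we make no claim about the cost of finding them.

**Incorrect information.** If $S$ excludes $h^0$, the natural target is the Kullback-Leibler projection of [18], and the regret measures the shortfall from it. The theorem holds even when that projection is not unique or is not attained.

**Information known to be correct.** The benchmark includes nearby densities that violate $S$. A competitor that may disregard them faces an easier problem, and Theorem 2 makes no comparison with it. This is why the theorem is compatible with the negative results in [3, 4].

**Stochastic programs.** The proofs use only Proposition 1 and the boundedness of the optimal value over the neighborhood. They use neither the real line nor the normalization of $e^{-s}$.

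Consider any problem $\min_{a\in\mathcal A}E\,g(a,X)$ in which $g$ is real-valued and bounded below and $X$ has finitely many scenarios, each of probability at least $1/L$. The space of all functions of the scenario satisfies the conclusions of Proposition 1, with the scenarios as the points $x_j$. Theorem 2 therefore holds for sample average approximation, with the optimality gap as regret. The feasible set $\mathcal A$ is arbitrary, so integer programs are included.

## 5 Extremal Examples

We now show that $\Gamma$ cannot be improved and that conditions of the kind imposed in Theorem 2 are needed. Throughout this section, $p=0$ and the mesh divides $[0,1]$ into $N$ equal segments. The basis $\xi$ is orthonormal for the uniform density, so $|\xi|^2=D=N-1$ identically.

### 5.1 Least Favorable Soft Information

Fix $r\ge1$ and let $N\to\infty$, with

$$n\ge N^{3/2},\qquad\nu=\lceil rn\rceil,\qquad\delta=N^{-1/5},\qquad\eta=N^{-1/10},\qquad b=(1-\eta)\sqrt{D/\nu}.$$

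If $|h^0-1|\le\delta$, then $L\le2N$ and (2) holds for large $N$.

In the examples, the estimator may either stay at the true density or pay a fee to move in a direction of its choice. The fee is set just below the apparent gain from fitting the sampling noise. Maximum likelihood pays it, whereas a good competitor first discounts the noise.

**Proposition 4** *Suppose that $|h^0-1|\le\delta$, and put $z^0=E_{h^0}\xi$. Let $S=\{s_{w,t}\}$ be indexed by a subset of $\{(w,t)\mid|w|\le t\le1\}$ that contains $(0,0)$ and all $(w,1)$ with $|w|=1$. Suppose that, for some $a>0$,*

$$E_hs_{w,t}-E_hs_{0,0}=a\big(bt-\langle w,E_h\xi-z^0\rangle\big)+O(\delta ab),\tag{10}$$

*uniformly in $(w,t)$ and in the densities $h$ of Definition 1. Then*

$$R_n\le(1+o(1))\,\frac{ab}{\Gamma(r)} .$$

Proof: Put $y=E_h\xi-z^0$, $Y=Z^n-z^0$, $V=Y-y$ and $\sigma^2=D/n$. Consider the estimator that selects $(Y/|Y|,1)$ if

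$$\hat g:=\frac{|Y|^2-\sigma^2}{|Y|}>b,$$

and selects $(0,0)$ otherwise. By (10), its regret is $a\varrho+O(\delta ab)$, where

$$\varrho=(|y|-b)_+-(g-b)1_{\{\hat g>b\}},\qquad g=\langle y,Y\rangle/|Y| .$$

If $\hat g>b$, then $|Y|>b$ and $\varrho\le2|V|$. Otherwise $|Y|\le b+\sigma$ and $\varrho\le\sigma+|V|$.

Under $h$, the covariance of $\xi$ is at most $2I$ and has trace $D-O(1)$. Since $n\ge D$, direct computation gives

$$E|V|^2=\sigma^2(1+O(1/D)),\qquad\operatorname{Var}|V|^2=O(\sigma^4/D),\qquad E\langle y,V\rangle^2\le2|y|^2\sigma^2/D .$$

By Chebyshev's inequality, the event

$$\big||V|^2-\sigma^2\big|\le\delta\sigma^2,\qquad|\langle y,V\rangle|\le\delta\sigma|y|\tag{11}$$

has probability tending to one, uniformly in $h$. By the Cauchy-Schwarz inequality, its complement contributes $o(\sigma)$ to $E\varrho$.

On (11), we have $|Y|=\sqrt{|y|^2+\sigma^2}+O(\delta\sigma)$. Both $g$ and $\hat g$ then equal $|y|^2/\sqrt{|y|^2+\sigma^2}+O(\delta\sigma)$. Hence, on that event,

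$$\varrho\le(|y|-b)_+-\Big(\frac{|y|^2}{\sqrt{|y|^2+\sigma^2}}-b\Big)_++O(\delta\sigma)\le\frac b{\Gamma(\sigma^2/b^2)}+O(\delta\sigma).$$

The conclusion follows because $\sigma^2/b^2\to r$ and $\Gamma$ is continuous. □

We call soft information *convex* if $S$ consists of the normalized members of a convex set of epi-splines that is closed under addition of constants. In that case (1) is equivalent to a convex program [18, Proposition 2]. The worst case already occurs in this class, with correct information.

**Theorem 3** (sharpness). *Fix $r\ge1$, and let $h^0\equiv1$ and $n=\lceil N^{3/2}\rceil$. There are convex and correct soft information sets $S$ such that*

$$\frac{E[\rho(s^\nu,h^0)1_A]}{R_n}\to\Gamma(r)\qquad\text{as }N\to\infty .$$

Proof: Put $a=1/(\delta Nb)$. For $|w|\le t\le1$, define

$$s_{w,t}=-a\langle w,\xi\rangle+\frac t\delta\,1_{I_1}+c_{w,t},$$

where $c_{w,t}$ is the normalizing constant. This soft information is convex. It is correct because $s_{0,0}=0$.

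We have $a\sqrt N=O(N^{-1/20})$, so $|a\langle w,\xi\rangle|\le1$ for large $N$. Consequently,

$$\log(1-e/N)\le c_{w,t}\le a^2 .$$

Since $1/N=\delta ab$ and $a/b=O(N^{-3/10})$, it follows that $c_{w,t}=O(\delta ab)$. Thus (10) holds, with $z^0=0$, for every distribution that gives $I_1$ the mass $(1+O(\delta))/N$. This includes the densities in Definition 1 and, on $A$, the empirical distribution. Proposition 4 gives $R_n\le(1+o(1))ab/\Gamma(r)$.

The estimate (11), applied with $\nu$ observations, shows that $|Z^\nu|\ge(1+\eta/2)b$ with probability tending to one. Suppose that this holds and that $A$ occurs. Comparing a minimizer $s^\nu=s_{w,t}$ with the choice $(Z^\nu/|Z^\nu|,1)$ gives

$$(1-t)\big(|Z^\nu|-b\big)=O(\delta b).$$

Hence $1-t=O(\delta/\eta)\to0$, and (10) yields $\rho(s^\nu,h^0)=(1-o(1))ab$. The lower limit of the ratio is therefore at least $\Gamma(r)$. Theorem 2 shows that $R_n>0$ and supplies the matching upper limit. □

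### 5.2 Preliminary Smoothing

One might hope to do better by first replacing the empirical distribution with a kernel estimate, a shrinkage estimate or a posterior mean, and then projecting on $S$. This does not improve the worst case unless the first step depends on $S$.

**Theorem 4** (optimality among projection methods). *For each $N$ and $\nu$, let $\tilde P$ be any estimator of the distribution that is based on $\nu$ observations and does not depend on $S$ or $h^0$. Let $\tilde s$ minimize $\int s\,d\tilde P$ over $S$. For every $r\ge1$, there is a sequence of instances with correct soft information, satisfying (2) and $\nu/n\to r$, along which*

$$\rho(\tilde s,h^0)>0\quad\text{and}\quad\rho(\tilde s,h^0)\ge(\Gamma(r)-o(1))R_n$$

*with probability tending to one.*

Proof: Put $\tilde Z=\int\xi\,d\tilde P$. For fixed $N$, the model $z\mapsto1+\langle z,\xi\rangle$ is regular at $0$, with identity information matrix. The local asymptotic minimax theorem [21, Theorem 8.11] gives, for every $q>0$,

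$$\sup_{\mathcal I}\ \liminf_{\nu\to\infty}\ \max_{z\in\mathcal I/\sqrt\nu}\ \Pr\nolimits_z\big\{\sqrt\nu\,|\tilde Z-z|>q\big\}\ge\Pr\{|G|>q\},$$

where $\mathcal I$ ranges over the finite subsets of $\mathbb R^D$.

Take $q=(1-\eta/2)\sqrt D$, so that the right-hand side tends to one as $N\to\infty$. For each $N$, we can then choose a large $n\ge N^3$ and a point $z^0$ with $|z^0|_\infty\le\delta$ such that, under $h^0=1+\langle z^0,\xi\rangle$,

$$\Pr\big\{|\tilde Z-z^0|\ge(1+\eta/2)b\big\}\to1.\tag{12}$$

Put $a=2b$. Let $S$ consist of $s_{0,0}=-\log h^0$ and, for $|w|=1$, the functions

$$s_{w,1}=s_{0,0}-a\langle w,\xi-z^0\rangle+\log E_{h^0}e^{a\langle w,\xi-z^0\rangle}.$$

The exponent is centered, is uniformly $O(N^{-1/2})$, and has variance $a^2(1+O(\delta))$. The logarithm therefore equals $ab(1+O(\delta))$. Thus (10) holds for every distribution, including $\tilde P$.

Since $\delta=o(\eta)$, on the event in (12) the minimizer $\tilde s$ has $t=1$ for large $N$. Its regret is then $ab(1+O(\delta))$. Proposition 4 completes the proof. □

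### 5.3 Fine Meshes

We end by showing that the event $A$ cannot be dropped and that the order $N\log N$ in (2) cannot be lowered.

**Proposition 5** *Let $h^0\equiv1$, $N\ge2$ and $\delta\le1/2$. There is correct soft information such that $R_n=0$ for all $n$, while $\rho(s^\nu,h^0)\ge3/N$ whenever some segment contains no observation. That event has positive probability for every $\nu$. Its probability tends to one if $N\to\infty$ and $\nu\le\frac12N\log N$.*

Proof: Let $S=\{0,s_1,\dots,s_N\}$. Here $s_k$ equals $5$ on $I_k$ and $-\log\frac{N-e^{-5}}{N-1}$ elsewhere. If $|h-1|\le1/2$, then

$$E_hs_k\ge\frac5{2N}-\frac1{N-1}>0 .$$

The constant estimator $0$ therefore has no regret, and $R_n=0$.

If $I_k$ contains no observation, then $s_k$ has a negative sample mean, so $s^\nu\ne0$. Its regret is at least $5/N-1/(N-1)\ge3/N$. The last claim is the classical coupon collector estimate. □

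## References

[1] M. Barlow, J. Pitman, and M. Yor. On Walsh's Brownian motions. In *Séminaire de Probabilités XXIII*. Springer, 1989.

[2] A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19:1347–1369, 1991.

[3] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97:113–150, 1993.

[4] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42:2340–2381, 2014.

[5] D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 52, 2024.

[6] J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49:21–48, 2021.

[7] J. Dupačová and R. Wets. Asymptotic behavior of statistical estimators and of optimal solutions of stochastic optimization problems. *Annals of Statistics*, 16:1517–1549, 1988.

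[8] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*. Springer, 2014.

[9] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

[10] C. J. Geyer. On the asymptotics of constrained M-estimation. *Annals of Statistics*, 22:1993–2010, 1994.

[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79, 1995.

[12] J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics*, 27:324–335, 1956.

[13] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. arXiv:2006.11685, 2020.

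[14] G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

[15] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. Preprint, 2026.

[16] A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23:789–824, 2017.

[17] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[18] J. O. Royset and R. J-B Wets. Nonparametric density estimation via exponential epi-splines: fusion of soft and hard information. Manuscript, 2013.

[19] J. O. Royset and R. J-B Wets. Variational analysis of constrained M-estimators. *Annals of Statistics*, 48, 2020.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

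[21] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[22] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
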